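# On the Exact Convergence Rate of LoRA Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) fine-tunes a model by training two small adapter matrices whose product is added to the frozen weights. This factorization destroys Lipschitz smoothness. For a smooth, lower bounded original loss, Mu and Klabjan showed that the smallest squared gradient norm $M_T$ over $T$ steps of LoRA gradient descent is $O(1/\log T)$, and Wang, Liu and Lui improved this to $O(T^{-1/2})$. We determine the exact rate. For the same algorithm and assumptions, we prove that $\sum_T (M_T/T)^{2/3}<\infty$. Hence $M_T=o(T^{-1/2})$, and $M_T\le T^{-1/2}(\log T)^{-3/2}$ outside a set of horizons of logarithmic density zero. Conversely, every nonincreasing sequence with this summability property is, up to a constant, a lower bound on $M_T$ for some convex loss. We also show that the worst-case number of steps needed to reach gradient norm $\epsilon$ is $\Theta(L\Delta\|V_0\|^2\epsilon^{-2}+L\Delta^3\epsilon^{-4})$, where $L$ is the smoothness constant, $\Delta$ the initial loss gap and $V_0$ the initial adapters. No learning rate sequence does better. The $\epsilon^{-4}$ term is unavoidable for every randomized first-order method whose output must not increase the loss.

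## 1. Introduction

Large pretrained models are usually adapted to new tasks by training a small fraction of their parameters. The best-known method for doing so is LoRA (Hu et al., 2022), which keeps a pretrained matrix $W_0$ fixed and learns a low-rank correction $BA$. The simplest training algorithm applies gradient descent to $B$ and $A$ simultaneously. Its analysis is delicate because the curvature of the loss, viewed as a function of the adapters, grows with their norm, and this norm may tend to infinity.

Three kinds of guarantee are available for the minimum squared gradient norm $M_T$ of this algorithm. First, if the adapters are assumed to stay bounded, the classical $O(1/T)$ rate holds (Jiang et al., 2024; Ghiasvand et al., 2025). Second, Mu and Klabjan (2026) removed that assumption and obtained $O(1/\log T)$. Third, Wang et al. (2026) analyzed the same algorithm more tightly and obtained $O(T^{-1/2})$, or $O(\epsilon^{-4})$ steps to reach gradient norm $\epsilon$. To our knowledge this is the best known bound, and no matching lower bound has been given. This leaves the following question.

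*What is the true rate of LoRA gradient descent, and can any other method improve on it?*

We answer both parts. Instead of bounding the adapter norm at each time, we consider the distance traveled before the gradient norm first falls to $\epsilon$, and we integrate this distance over $\epsilon$. The integral is controlled by the initial loss gap, so all accuracy levels draw on one budget. This gives a summability condition on $M_T$ that is strictly stronger than $O(T^{-1/2})$. We then construct losses showing that the condition is exact. In particular, the polynomial exponent $1/2$ cannot be raised.

Our contributions are the following.

- For the algorithm and assumptions of Mu and Klabjan, we prove $\sum_T(M_T/T)^{2/3}<\infty$, and hence $M_T=o(T^{-1/2})$ (Theorem 3.7). This condition characterizes the possible rates, even for convex losses (Theorem 3.8).
- We prove an $O(L\Delta\|V_0\|^2\epsilon^{-2}+L\Delta^3\epsilon^{-4})$ iteration bound (Theorem 3.7). We match it up to an absolute constant with one loss that is hard for all nonnegative learning rate sequences at once (Theorem 3.9).
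- We prove that LoRA gradient descent is minimax optimal among all randomized first-order methods whose output must not increase the loss, for every rank (Theorem 3.11).

Section 2 compares these results with earlier work. Section 3.1 fixes notation, Section 3.2 states the results, and Section 3.3 discusses them. All proofs are in Appendix A.

## 2. Related Work

LoRA was introduced by Hu et al. (2022). Its theory includes work on expressive power (Zeng and Lee, 2024), on the loss landscape (Jang et al., 2024), and on variants that update one adapter at a time (Malinovsky et al., 2024). We focus on three lines of work that bear on rates for the simultaneous update.

First, there are the deterministic upper bounds. We take from Mu and Klabjan (2026) the stacked formulation, the position-dependent learning rate and the one-step descent estimate. Wang et al. (2026) observed that this estimate can be reused to limit the growth of the adapters, and we build on that observation. For $L\ge1$ and $\epsilon\le 1$, their iteration bound is
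$$O\Big(\big\{1+\Delta^2\big[1+L\|V_0\|^2+L\Delta+L^{3/2}\Delta^{1/2}\big]^2\big\}\,\epsilon^{-4}\Big).$$
For the same algorithm, Theorem 3.7 reduces the coefficient of $\epsilon^{-4}$ to the optimal $L\Delta^3$, and it improves the asymptotic rate on every fixed loss.

Second, there are stochastic upper bounds. Wang et al. (2026) obtain $O(\epsilon^{-8})$ and $O(\epsilon^{-6})$ oracle complexities for two normalized momentum methods. Shou and Lei (2026) prove high-probability bounds for LoRA trained by SGD, with a faster rate when sublevel sets are bounded. They expand the product of the updated adapters directly, as we do in Lemma 3.3. Neither work shows that its rate is optimal.

Third, our lower bounds use tools from smooth optimization. These are resisting oracles (Nemirovski and Yudin, 1983), one-dimensional hard functions built along the trajectory (Cartis et al., 2010; Chewi et al., 2023), and the zero-chains of Carmon et al. (2020). The chain in Lemma A.2 is a simplified version of theirs, and Theorem 3.11 uses their $\Omega(\epsilon^{-2})$ bound as a black box. Siegel and Wojtowytsch (2023) describe the possible decay rates of convex gradient flows by an integrability condition, in the same spirit as Theorem 3.8. The new element in our constructions is that they force the adapters to grow to norm $\Delta/\epsilon$, while ruling out the approximate stationary points that unbalanced factorizations can create.

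## 3. Convergence Analysis

### 3.1 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius (or Euclidean) inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $z_+=\max\{z,0\}$. The frozen weights are absorbed into the *original loss* $\mathcal L:\mathbb R^{m\times n}\to\mathbb R$. For $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$, let
$$V=\begin{bmatrix}B\\A^T\end{bmatrix},\qquad \mathcal J(V)=\mathcal L(BA),\qquad\text{so that}\qquad \nabla\mathcal J(V)=\begin{bmatrix}\nabla\mathcal L(BA)A^T\\ \nabla\mathcal L(BA)^TB\end{bmatrix}.\tag{1}$$
LoRA gradient descent with learning rates $\eta_t\ge0$ is the iteration
$$V_{t+1}=V_t-\eta_t\nabla\mathcal J(V_t).\tag{2}$$
We call $V_0$ a *standard initialization* if $B_0=0$ and $A_0\neq0$.

**Assumption 3.1** (Lipschitz smoothness). For some $L>0$, the gradient $\nabla\mathcal L$ exists and is $L$-Lipschitz.

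**Assumption 3.2.** There is a finite $\mathcal L^*$ with $\mathcal L(W)\ge\mathcal L^*$ for all $W$.

Throughout, $\Delta>0$ is any number with $\mathcal J(V_0)-\mathcal L^*\le\Delta$. We write $\mathcal F(L,\Delta,V_0)$ for the class of losses that satisfy this inequality and both assumptions. Smoothness gives
$$\mathcal L(W+E)\le\mathcal L(W)+\langle\nabla\mathcal L(W),E\rangle+\tfrac L2\|E\|^2.\tag{3}$$
Taking $E=-\nabla\mathcal L(W)/L$ shows that
$$\|\nabla\mathcal L(W)\|\le\sqrt{2L\Delta}\quad\text{whenever }\mathcal L(W)\le\mathcal J(V_0).\tag{4}$$
We measure progress by
$$M_T=\min_{0\le t<T}\|\nabla\mathcal J(V_t)\|^2,\qquad N(\epsilon)=\inf\{t\ge0:\|\nabla\mathcal J(V_t)\|\le\epsilon\}.$$

### 3.2 Results

The argument has three steps. We first isolate the two properties of the learning rate that matter. We then derive the upper bounds from a budget on path lengths. Finally, we construct losses on which these bounds are attained.

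**Step 1: Admissible learning rates.** We start with a version of Lemma 3.4 of Mu and Klabjan (2026) that allows larger steps and any $L>0$.

**Lemma 3.3.** *Under Assumption 3.1, if $\eta\ge0$ and $\eta\,(L\|V\|^2+\|\nabla\mathcal L(BA)\|)\le1$, then*
$$\mathcal J(V-\eta\nabla\mathcal J(V))\le\mathcal J(V)-\tfrac\eta4\|\nabla\mathcal J(V)\|^2.$$

*Proof.* See Appendix A.2.

**Definition 3.4.** A run of (2) is *$(K,\rho)$-admissible*, where $K,\rho>0$, if for all $t$,
$$\mathcal J(V_{t+1})\le\mathcal J(V_t)-\frac{\eta_t}4\|\nabla\mathcal J(V_t)\|^2\qquad\text{and}\qquad\eta_t\ge\frac1{K(\|V_t\|+\rho)^2}.\tag{5}$$

**Lemma 3.5.** *For $\mathcal L\in\mathcal F(L,\Delta,V_0)$, each of the following rules gives an admissible run.*

- **(R1)** *The rule of Mu and Klabjan, for $L\ge1$:*
$$\eta_t=\min\Big\{\frac1{4\sqrt2L(\|V_t\|^2+\|\nabla\mathcal L(B_tA_t)\|)},\,1\Big\}.$$
*Here $K=4\sqrt2L$ and $\rho^2=\sqrt{2L\Delta}+1/K$.*
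- **(R2)** *The rule $\eta_t=(L\|V_t\|^2+\sqrt{2L\Delta})^{-1}$. Here $K=L$ and $\rho^2=\sqrt{2\Delta/L}$.*
- **(R3)** *Backtracking, where $\eta_t$ is the largest of $1,\frac12,\frac14,\dots$ that satisfies the first inequality in (5). Here $K=2L$ and $\rho^2=\sqrt{2\Delta/L}+1/K$.*

*Proof.* See Appendix A.2.

Rules (R2) and (R3) never form the full $m\times n$ gradient, and (R3) needs neither $L$ nor $\Delta$.

**Step 2: One budget for all accuracy levels.** Let
$$P(\epsilon)=\sum_{t<N(\epsilon)}\|V_{t+1}-V_t\|$$
be the distance traveled before the gradient norm first falls to $\epsilon$.

**Lemma 3.6.** *For a $(K,\rho)$-admissible run on $\mathcal L\in\mathcal F(L,\Delta,V_0)$, we have $\int_0^\infty P(\epsilon)\,d\epsilon\le4\Delta$. Moreover, for all $\epsilon>0$,*
$$P(\epsilon)\le\frac{4\Delta}\epsilon\qquad\text{and}\qquad\epsilon N(\epsilon)\le K\,P(\epsilon)\,\big(\|V_0\|+\rho+P(\epsilon)\big)^2.\tag{6}$$

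*Proof.* See Appendix A.3.

The two bounds in (6) already give $N(\epsilon)=O(\epsilon^{-4})$. However, $1/\epsilon$ is not integrable, so the first of them cannot be tight at all scales on the same loss. This is the source of the improved rate.

**Theorem 3.7.** *Suppose Assumptions 3.1 and 3.2 hold and the run (2) is $(K,\rho)$-admissible, for example under (R1), (R2) or (R3). Then*
$$\sum_{T=1}^\infty\Big(\frac{M_T}T\Big)^{2/3}\le4K^{1/3}\Big(4\Delta+(\|V_0\|+\rho)\,\|\nabla\mathcal J(V_0)\|\Big).\tag{7}$$
*Consequently,*
$$\min_{0\le t<T}\|\nabla\mathcal J(V_t)\|^2=o\big(T^{-1/2}\big).\tag{8}$$
*For every $c>0$, the set $E_c=\{T\ge2:M_T>c\,T^{-1/2}(\log T)^{-3/2}\}$ has logarithmic density zero, that is, $\sum_{T\in E_c,\,T\le k}1/T=o(\log k)$. Moreover, for every $\epsilon>0$,*
$$N(\epsilon)\le\frac{4K\Delta}{\epsilon^2}\Big(\|V_0\|+\rho+\frac{4\Delta}\epsilon\Big)^2,\tag{9}$$
*and under (R2),*
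$$N(\epsilon)\le\frac{8L\Delta}{\epsilon^2}\Big(\|V_0\|+\frac{4\Delta}\epsilon\Big)^2.\tag{10}$$

*Proof.* See Appendix A.4.

Mu and Klabjan (2026, Section 3.2) embed a model with several adapted matrices into the single-matrix problem. Theorem 3.7 therefore covers such models too.

**Step 3: Matching lower bounds.** We first show that the convergence of the series in (7) is the only restriction on the rate. A *deterministic rule* chooses $\eta_t\ge0$ as an arbitrary function of $L$, $\Delta$ and the history $(V_k,\mathcal L(B_kA_k),\nabla\mathcal L(B_kA_k))_{k\le t}$. Examples are (R1), (R2) and every fixed schedule.

**Theorem 3.8.** *Fix any $m,n,r$, any $L,\Delta>0$, a standard initialization $V_0$ and a deterministic rule. Let $(\mu_T)_{T\ge1}$ be positive and nonincreasing with $\sum_T(\mu_T/T)^{2/3}<\infty$. Then there are $c>0$ and $\mathcal L\in\mathcal F(L,\Delta,V_0)$ such that*
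$$M_T\ge c\,\mu_T\qquad\text{for all }T\ge1.$$
*If the rule always satisfies $\eta_tL\|V_t\|^2\le1$, as (R1) and (R2) do, then $\mathcal L$ can be taken convex.*

*Proof.* See Appendix A.5.

Together, Theorems 3.7 and 3.8 give the following characterization under (R1) or (R2). For any positive nonincreasing sequence $\mu_T$,
$$M_T=\Omega(\mu_T)\text{ for some loss}\quad\Longleftrightarrow\quad\sum_{T\ge1}(\mu_T/T)^{2/3}<\infty.$$
For example, some loss has $M_T=\Omega(T^{-1/2}(\log T)^{-p})$ if and only if $p>3/2$.

The next result shows that (10) is sharp in every parameter. It places no restriction on how the learning rates are found, so it covers line searches, random schedules, and schedules tuned with full knowledge of the loss.

**Theorem 3.9.** *Let $L,\Delta,\alpha>0$ and $0<\epsilon\le\alpha\sqrt{L\Delta/2}$, and set*
$$d=\Big\lfloor\frac{L\Delta}{200\,\epsilon^2}\max\Big\{\alpha,\frac\Delta{4\epsilon}\Big\}^2\Big\rfloor.$$
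*Let $r\ge1$ and $m,n\ge d+r$, and let $V_0$ be a standard initialization with $\|A_0\|_2=\alpha$. Then there is $\mathcal L\in\mathcal F(L,\Delta,V_0)$ such that $N(\epsilon)\ge d$ for every sequence of nonnegative learning rates.*

*Proof.* See Appendix A.6.

The restriction on $\epsilon$ loses only a factor of two, since (1) and (4) give $N(\epsilon)=0$ when $\epsilon\ge\alpha\sqrt{2L\Delta}$. When $A_0$ has rank one, $\|V_0\|=\alpha$. Thus, over initializations with $\|V_0\|\le\alpha$, the optimal worst-case number of steps is
$$\Theta\Big(\frac{L\Delta\alpha^2}{\epsilon^2}+\frac{L\Delta^3}{\epsilon^4}\Big).$$

**Extension to all first-order methods.** One may hope to do better with momentum, preconditioning or rebalancing of the adapters. The problem must be posed with some care, because $V=0$ is always stationary and an unrestricted algorithm could simply return it. We therefore ask for a point $V$ with
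$$\|\nabla\mathcal J(V)\|\le\epsilon\qquad\text{and}\qquad\mathcal J(V)\le\mathcal J(V_0).\tag{11}$$
Every admissible run produces such a point at time $N(\epsilon)$. The next lemma shows that (11) is at least as hard as finding an $O(\epsilon^2)$-stationary point of an arbitrary smooth function.

**Lemma 3.10.** *Let $L,\Delta>0$, $0<\epsilon\le\frac14(L\Delta^3)^{1/4}$, $m,n>d\ge1$ and $r\ge1$. There are a point $V_0$ with $\|V_0\|^2=48\sqrt{\Delta/L}$, a smooth function $\mathcal L_0$ and a linear map $x:\mathbb R^{m\times n}\to\mathbb R^d$ with the following property. For every $L$-smooth $F:\mathbb R^d\to\mathbb R$ with $F(0)-\inf F\le\Delta/2$, the loss*
$$\mathcal L(W)=\mathcal L_0(W)+F(x(W))$$
*belongs to $\mathcal F(L,\Delta,V_0)$, and every $V$ satisfying (11) has $\|\nabla F(x(BA))\|\le16\epsilon^2/\Delta$.*

*Proof.* See Appendix A.7.

A *first-order method* is a possibly randomized algorithm that adaptively queries $(\mathcal L(W),\nabla\mathcal L(W))$ at matrices $W$ of any rank and then outputs a point $V$.

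**Theorem 3.11.** *There is an absolute constant $c>0$ with the following property. Let $L,\Delta>0$ and $0<\epsilon\le\frac14(L\Delta^3)^{1/4}$. For all sufficiently large $m,n$ and every $r\ge1$, there is a point $V_0$ with $\|V_0\|^2=48\sqrt{\Delta/L}$ such that:*

1. *For every first-order method making at most $T$ queries, where $T+1<cL\Delta^3\epsilon^{-4}$, there is a loss in $\mathcal F(L,\Delta,V_0)$ on which its output violates (11) with probability at least $1/2$.*
2. *On every loss in $\mathcal F(L,\Delta,V_0)$, LoRA gradient descent with (R2) achieves (11) within $288L\Delta^3\epsilon^{-4}$ steps.*

*Proof.* See Appendix A.8.

### 3.3 Discussion

The results quantify the dependence on position that Mu and Klabjan (2026) identified. A slope of size $\epsilon$ can carry the adapters a distance $\Delta/\epsilon$ before the loss gap is used up. At that distance the curvature of $\mathcal J$ can be of order $L\Delta^2/\epsilon^2$. Multiplying by the usual factor $\Delta/\epsilon^2$ gives $L\Delta^3/\epsilon^4$.

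The bound (10) also separates two regimes. For $\epsilon\ge\Delta/\|V_0\|$, the number of steps is $O(L\Delta\|V_0\|^2\epsilon^{-2})$, which is the classical dependence on $\epsilon$. The slowdown appears only at finer accuracy. This is consistent with the language model experiments of Mu and Klabjan, where a large initialization made the adaptive learning rate nearly constant.

The qualifications in Theorem 3.7 are necessary. By Theorem 3.9, the decay in (8) is not uniform over all losses and dimensions. Nor can (8) be replaced by $O(\omega_TT^{-1/2})$ for any fixed positive sequence $\omega_T\to0$. To see this, choose $0=T_0<T_1<\cdots$ with $\omega_{T_k}\le4^{-k}$ for $k\ge1$, and apply Theorem 3.8 to $\mu_T=2^{-k}T_k^{-1/2}$ for $T_{k-1}<T\le T_k$.

Finally, the lower bounds are worst-case statements. The hard losses are chosen after the initialization. Theorem 3.8 holds in every dimension, whereas Theorems 3.9 and 3.11 need $m$ and $n$ to grow with $1/\epsilon$.

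## 4. Conclusion

Under smoothness and lower boundedness of the original loss, LoRA gradient descent converges at rate $o(T^{-1/2})$, and the condition $\sum_T(M_T/T)^{2/3}<\infty$ describes exactly how slow it can be. Its worst-case complexity at high accuracy is $\Theta(L\Delta^3\epsilon^{-4})$, which is optimal among first-order methods for problem (11).

Two questions remain open. One is the optimal complexity for convex losses when momentum or long steps are allowed. The other is whether the stochastic exponents of Wang et al. (2026) are optimal. Lemma 3.10 offers a route to the second, since it applies to an arbitrary smooth function $F$.

## A. Proofs

### A.1 Helper Lemmas

**Lemma A.1.** *Let $q_0:[0,S]\to[0,\infty)$ be continuous and nonincreasing. There is an $L$-Lipschitz function $q:\mathbb R\to[0,\infty)$ with $q\ge q_0$ on $[0,S]$ and*
$$\int_0^\infty q\le\int_0^Sq_0+\frac{q_0(0)^2}{2L}.$$

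*Proof.* Let $q(s)=\max_{0\le w\le S}(q_0(w)-L|s-w|)_+$. This function is $L$-Lipschitz, dominates $q_0$, and is at most $q_0(0)$. For $0<y<q_0(0)$, the set $\{q_0>y\}$ is an interval starting at $0$. Call its length $\ell(y)$. If $q(s)>y$, then $s\le\ell(y)+(q_0(0)-y)/L$, so this number bounds the measure of $\{s\ge0:q(s)>y\}$. Integrating over $y$ gives the claim. ∎

**Lemma A.2** (after Carmon et al., 2020). *For every $d\ge1$ there is a $9$-smooth function $H:\mathbb R^d\to[-d,0]$ such that:*

1. *$\partial_iH\le0$ everywhere, for all $i$;*
2. *for $t\ge0$, if $z_i=0$ for all $i>t$, then $\partial_iH(z)=0$ for all $i>t+1$;*
3. *if $z\ge0$ entrywise and $z_d=0$, then $\|\nabla H(z)\|\ge4/9$.*

*Proof.* Let $\Psi(w)=3w^2-2w^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\Phi(w)=\Psi((w+1)/3)$. Both functions are $C^1$ with values in $[0,1]$, and
$$0\le\Psi'\le\tfrac32,\quad\operatorname{Lip}(\Psi')\le6,\quad0\le\Phi'\le\tfrac12,\quad\operatorname{Lip}(\Phi')\le\tfrac23,\quad\Phi'\ge\tfrac49\text{ on }[0,1].$$
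With $z_0=1$, define $H(z)=-\sum_{i=1}^d\Psi(z_{i-1})\Phi(z_i)$. Then
$$\partial_iH(z)=-\Psi(z_{i-1})\Phi'(z_i)-\Psi'(z_i)\Phi(z_{i+1}),$$
where the last term is absent for $i=d$. This gives property 1, and also property 2 because $\Psi(0)=\Psi'(0)=0$.

The Lipschitz constants of $\partial_iH$ in $z_{i-1},z_i,z_{i+1}$ are at most $\frac34,\frac{20}3,\frac34$. By the triangle inequality in $\mathbb R^d$, $\nabla H$ is Lipschitz with constant at most their sum, which is less than $9$.

For property 3, take the first $j\ge1$ with $z_j<1$. Then $\Psi(z_{j-1})=1$ and $z_j\in[0,1)$, so $|\partial_jH(z)|\ge4/9$. ∎

**Lemma A.3** (Carmon et al., 2020, Theorem 2 with $p=1$). *There is an absolute constant $c_0>0$ such that for all $L,\Delta',\delta>0$ there is a dimension $d$ with the following property. For every randomized algorithm that adaptively queries values and gradients at points $x^{(1)},x^{(2)},\ldots\in\mathbb R^d$, there is an $L$-smooth $F$ with $F(0)-\inf F\le\Delta'$ such that, with probability at least $1/2$,*
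$$\|\nabla F(x^{(k)})\|>\delta\qquad\text{for all }k<c_0L\Delta'\delta^{-2}.$$

### A.2 Proofs of Lemmas 3.3 and 3.5

*Proof of Lemma 3.3.* Write $G=\nabla\mathcal L(BA)$, $D_B=GA^T$, $D_A=B^TG$ and $\gamma=\|\nabla\mathcal J(V)\|$. Then $\gamma^2=\|D_B\|^2+\|D_A\|^2$ and $\gamma\le\|G\|\|V\|$. The step changes the product $BA$ by
$$E=-\eta(D_BA+BD_A)+\eta^2D_BD_A.$$
We have
$$\langle G,D_BA+BD_A\rangle=\gamma^2,\qquad\|D_BA+BD_A\|\le\gamma\|V\|,\qquad\|D_BD_A\|\le\gamma^2/2.$$
Put $u=\eta\|G\|\in[0,1]$, so that $\eta L\|V\|^2\le1-u$. Then
$$\langle G,E\rangle\le-\eta\gamma^2(1-u/2),\qquad\|E\|\le\eta\gamma\|V\|(1+u/2).$$
By (3), the loss decreases by at least $\eta\gamma^2$ times
$$1-\frac u2-\frac{(1-u)(1+u/2)^2}2=\frac12-\frac u2+\frac{3u^2}8+\frac{u^3}8\ge\frac13>\frac14.\qquad∎$$

*Proof of Lemma 3.5.* We argue by induction on $t$. Suppose $\mathcal J(V_t)\le\mathcal J(V_0)$, so that (4) applies at $B_tA_t$.

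Rules (R1) and (R2) then meet the hypothesis of Lemma 3.3. By the same lemma, the search in (R3) terminates with $1/\eta_t\le\max\{1,2(L\|V_t\|^2+\sqrt{2L\Delta})\}$. Hence the first inequality in (5) holds for all three rules, and $\mathcal J(V_{t+1})\le\mathcal J(V_0)$.

With the stated constants, each rule satisfies $1/\eta_t\le K(\|V_t\|^2+\rho^2)$, where for (R1) we use (4) again. This implies the second inequality in (5). ∎

### A.3 Proof of Lemma 3.6

Let $\gamma_t=\|\nabla\mathcal J(V_t)\|$, so that $\|V_{t+1}-V_t\|=\eta_t\gamma_t$. Telescoping (5) gives $\sum_t\eta_t\gamma_t^2\le4\Delta$. Since $\gamma_t>\epsilon$ for $t<N(\epsilon)$, Tonelli's theorem yields
$$\int_0^\infty P(\epsilon)\,d\epsilon\le\sum_{t\ge0}\eta_t\gamma_t\int_0^\infty\mathbf 1\{\gamma_t>\epsilon\}\,d\epsilon=\sum_{t\ge0}\eta_t\gamma_t^2\le4\Delta.$$
The function $P$ is nonincreasing, so $\epsilon P(\epsilon)\le\int_0^\epsilon P\le4\Delta$.

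For $t<N(\epsilon)$ we have $\|V_t\|\le\|V_0\|+P(\epsilon)$, and so by (5),
$$\eta_t\gamma_t\ge\frac\epsilon{K(\|V_0\|+\rho+P(\epsilon))^2}.$$
Summing over $t<N(\epsilon)$ shows that $N(\epsilon)$ is finite and proves (6). ∎

### A.4 Proof of Theorem 3.7

Let $R_0=\|V_0\|+\rho$ and $\gamma_0=\|\nabla\mathcal J(V_0)\|$. By (6), $(\epsilon N(\epsilon))^{1/3}\le K^{1/3}(R_0+P(\epsilon))$. Also $N(\epsilon)=0$ for $\epsilon\ge\gamma_0$. Lemma 3.6 therefore gives
$$\int_0^\infty(\epsilon N(\epsilon))^{1/3}\,d\epsilon\le K^{1/3}(R_0\gamma_0+4\Delta).$$
For every integer $N\ge0$ we have $N^{1/3}\ge\frac13\sum_{T=1}^NT^{-2/3}$. Furthermore, $T\le N(\epsilon)$ holds exactly when $\epsilon<\sqrt{M_T}$. Hence
$$\int_0^\infty(\epsilon N(\epsilon))^{1/3}\,d\epsilon\ge\frac13\sum_{T\ge1}T^{-2/3}\int_0^{\sqrt{M_T}}\epsilon^{1/3}\,d\epsilon=\frac14\sum_{T\ge1}\Big(\frac{M_T}T\Big)^{2/3}.$$
This proves (7).

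The terms $w_T=(M_T/T)^{2/3}$ are nonincreasing and summable. Thus
$$(\sqrt T\,M_T)^{2/3}=Tw_T\le2\sum_{k>T/2}w_k\to0,$$
which is (8). For $T\in E_c$ we have $w_T>c^{2/3}/(T\log T)$, so $\sum_{T\in E_c}1/(T\log T)<\infty$. By dominated convergence,
$$\frac1{\log k}\sum_{T\in E_c,\,T\le k}\frac1T=\sum_{T\in E_c}\frac1{T\log T}\cdot\frac{\log T}{\log k}\,\mathbf 1\{T\le k\}\to0\quad\text{as }k\to\infty.$$

Substituting the first bound in (6) into the second gives (9).

For (10), we may assume $N(\epsilon)\ge1$. Then $\epsilon<\gamma_0\le\sqrt{2L\Delta}\,\|V_0\|$. Let $Q=\|V_0\|+4\Delta/\epsilon$. By the AM-GM inequality,
$$Q^2\ge\frac{16\Delta\|V_0\|}\epsilon\ge8\sqrt{2\Delta/L}=8\rho^2.$$
Therefore $(Q+\rho)^2\le(1+8^{-1/2})^2Q^2\le2Q^2$, and (9) with $K=L$ gives (10). ∎

### A.5 Proof of Theorem 3.8

**Reduction to two scalars.** Let $\alpha=\|A_0\|_2$. Choose unit vectors $u,v$ with $A_0v=\alpha u$, and any unit vector $e\in\mathbb R^m$. We take
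$$\mathcal L(W)=\Delta-\int_0^{e^TWv}q(s)\,ds,$$
where $q:\mathbb R\to[0,\infty)$ will be $L$-Lipschitz with $\int_0^\infty q\le\Delta$. Then $\mathcal L\in\mathcal F(L,\Delta,V_0)$ with $\mathcal L^*=0$, and $\nabla\mathcal L(W)=-q(e^TWv)\,ev^T$.

By induction, $A_tv=a_tu$ and $B_t^Te=b_tu$, where $(a_0,b_0)=(\alpha,0)$ and, with $s_t=a_tb_t$,
$$a_{t+1}=a_t+\eta_tq(s_t)b_t,\qquad b_{t+1}=b_t+\eta_tq(s_t)a_t.$$
The sequences $a_t,b_t,s_t$ are nonnegative and nondecreasing. Since $a_t^2+b_t^2\ge\max\{\alpha^2,2s_t\}\ge\frac23(\alpha^2+s_t)$,
$$\|\nabla\mathcal J(V_t)\|^2=q(s_t)^2(a_t^2+b_t^2)\ge\tfrac23\,q(s_t)^2(\alpha^2+s_t).\tag{12}$$

**A slowly decaying slope.** Put $\epsilon_t=\kappa\sqrt{\mu_{t+1}}$ for $t\ge0$. By the summability hypothesis, $\epsilon_t\to0$, and we can fix $\kappa>0$ so small that
$$\epsilon_0\le\frac{L\alpha^3}2,\qquad4\Big(\frac5L\Big)^{1/3}\sum_{t\ge0}\frac{\epsilon_t^{4/3}}{(t+1)^{2/3}}\le\Delta.$$
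Let $Y_0=\alpha^3$ and $Y_{t+1}=Y_t+5\epsilon_t/L$. Define $h$ on $[\alpha^3,\infty)$ by linear interpolation of the values $h(Y_t)=\epsilon_t$. If $Y_t$ has a finite limit, set $h=0$ from that limit on. Then $h$ is nonincreasing and $(L/5)$-Lipschitz. For $\sigma\ge0$, let
$$y(\sigma)=(\alpha^2+\sigma)^{3/2},\qquad p(\sigma)=\frac{h(y(\sigma))}{\sqrt{\alpha^2+\sigma}}.$$
The function $p$ is nonincreasing with $0\le p\le L\alpha^2/2$. It is $L$-Lipschitz, because it is locally Lipschitz and, almost everywhere, $|p'|\le\frac32\cdot\frac L5+\frac{\epsilon_0}{2\alpha^3}\le L$.

Next we use $Y_{t+1}^{1/3}-Y_t^{1/3}\le(Y_{t+1}-Y_t)Y_{t+1}^{-2/3}$ and $Y_{t+1}\ge5(t+1)\epsilon_t/L$ to obtain
$$\int_0^\infty p=2\int_{\alpha^3}^\infty h(y)\,d(y^{1/3})\le2\sum_{t\ge0}\epsilon_t\big(Y_{t+1}^{1/3}-Y_t^{1/3}\big)\le2\Big(\frac5L\Big)^{1/3}\sum_{t\ge0}\frac{\epsilon_t^{4/3}}{(t+1)^{2/3}}\le\frac\Delta2.\tag{13}$$

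We claim that every sequence with $\sigma_0=0$ and $0\le\sigma_{t+1}-\sigma_t\le2p(\sigma_t)/L$ satisfies
$$p(\sigma_t)\sqrt{\alpha^2+\sigma_t}\ge\epsilon_t\qquad\text{for all }t.\tag{14}$$
Write $y_t=y(\sigma_t)$. Since $\sigma_{t+1}-\sigma_t\le\alpha^2$, the mean value theorem gives
$$y_{t+1}-y_t\le\frac32\sqrt{2(\alpha^2+\sigma_t)}\cdot\frac{2p(\sigma_t)}L\le\frac{5h(y_t)}L.$$
The map $y\mapsto y+5h(y)/L$ is nondecreasing and sends $Y_t$ to $Y_{t+1}$. As $y_0=Y_0$, induction gives $y_t\le Y_t$. Thus $h(y_t)\ge\epsilon_t$, which is (14).

**Construction of the loss.** We define $q$ along the trajectory, together with an auxiliary sequence $\sigma_t$. Start with $q=p(0)$ on $(-\infty,0]$ and $\sigma_0=0$.

Suppose $q$ is defined on $(-\infty,s_t]$ with $q(s_t)=p_t$, where $p_t:=p(\sigma_t)$. This determines the history up to time $t$, and hence $\eta_t$ and $s_{t+1}\ge s_t$. Set
$$\sigma_{t+1}=\sigma_t+\min\{s_{t+1}-s_t,\;2p_t/L\}.$$
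We extend $q$ to $[s_t,s_{t+1}]$ in one of two ways.

- *Short step*, $s_{t+1}-s_t\le2p_t/L$. Set $q(s)=p(\sigma_t+s-s_t)$.
- *Long step*, $s_{t+1}-s_t>2p_t/L$. Set $q(s)=\max\{0,\;p_t-L(s-s_t),\;p_{t+1}-L(s_{t+1}-s)\}$.

In both cases the new piece is nonnegative and $L$-Lipschitz, with endpoint values $p_t$ and $p_{t+1}$. On a short step, $\int_{s_t}^{s_{t+1}}q=\int_{\sigma_t}^{\sigma_{t+1}}p$. On a long step, $p_{t+1}\le p_t$ and $p(\sigma_t+z)\ge(p_t-Lz)_+$ give
$$\int_{s_t}^{s_{t+1}}q\le\frac{p_t^2+p_{t+1}^2}{2L}\le\frac{p_t^2}L\le2\int_{\sigma_t}^{\sigma_{t+1}}p.$$
If $s_t$ has a finite limit $s_\infty$, then $\sigma_t$ has a finite limit $\sigma_\infty$, and we set $q(s_\infty+z)=p(\sigma_\infty+z)$ for $z\ge0$. This extension is continuous because $q(s_t)=p(\sigma_t)\to p(\sigma_\infty)$.

The resulting $q$ is $L$-Lipschitz on $\mathbb R$, and (13) gives $\int_0^\infty q\le2\int_0^\infty p\le\Delta$. Since $s_t\ge\sigma_t$, (12) and (14) yield $\|\nabla\mathcal J(V_t)\|^2\ge\frac23\epsilon_t^2$ for all $t$. Therefore $M_T\ge\frac23\kappa^2\mu_T$.

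**Convexity.** Suppose $\eta_tL\|V_t\|^2\le1$ for all $t$. As $\|V_t\|^2\ge a_t^2+b_t^2\ge\alpha^2$, we have $\eta_t(a_t^2+b_t^2)\le1/L$ and $\eta_tp_t\le1/2$. Hence
$$s_{t+1}-s_t=\eta_tp_t(a_t^2+b_t^2)+\eta_t^2p_t^2a_tb_t\le\frac{p_t}L\Big(1+\frac{\eta_tp_t}2\Big)\le\frac{2p_t}L.$$
Every step is short, so $q=p$ on $[0,\infty)$. Then $q$ is nonincreasing and $\mathcal L$ is convex. ∎

### A.6 Proof of Theorem 3.9

We may assume $d\ge1$. Let $R=\max\{\alpha,\Delta/(4\epsilon)\}$, so that $d\le L\Delta R^2/(200\epsilon^2)$. The loss has two parts. A slope keeps the gradient large until the adapters reach norm $R$, and a chain keeps it large afterwards.

**The slope.** If $R=\alpha$, let $q=0$. Otherwise apply Lemma A.1 to $q_0(s)=\epsilon/\sqrt{\max\{\alpha^2,2s\}}$ on $[0,R^2/2]$. In that case
$$\int_0^\infty q\le\epsilon R+\frac{\epsilon^2}{2L\alpha^2}\le\frac\Delta4+\frac\Delta4.$$
In both cases $\phi(s)=\int_s^\infty q$ is nonnegative and $L$-smooth, with $\phi(0)\le\Delta/2$.

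**The chain.** With $H$ from Lemma A.2, let $\lambda=30\epsilon/(LR)$ and $F(x)=\frac{L\lambda^2}9H(x/\lambda)$. Then $F$ is $L$-smooth and $0\ge F\ge-100\epsilon^2d/(LR^2)\ge-\Delta/2$. If $x\ge0$ and $x_d=0$, then
$$\|\nabla F(x)\|\ge\frac{4L\lambda}{81}=\frac{40\,\epsilon}{27R}>\frac{\sqrt2\,\epsilon}R.\tag{15}$$

**The loss.** Let $v_0$ be a top right singular vector of $A_0$, with $A_0v_0=\alpha u$ and $\|u\|=\|v_0\|=1$. Since $n-r\ge d$, we can choose orthonormal $v_1,\dots,v_d\in\ker A_0$, and these are orthogonal to $v_0$. Choose orthonormal $e_0,\dots,e_d\in\mathbb R^m$, and define
$$s=e_0^TWv_0,\qquad x_i=\frac{e_i^TWv_0+e_0^TWv_i}{\sqrt2}\quad(1\le i\le d),\qquad\mathcal L(W)=\phi(s)+F(x).$$
The linear functionals $s,x_1,\dots,x_d$ are orthonormal, so $\mathcal L$ is $L$-smooth. Also $\mathcal L(0)-\inf\mathcal L\le\Delta$. Thus $\mathcal L\in\mathcal F(L,\Delta,V_0)$.

**The trajectory.** Write $q=q(s)\ge0$ and $g_i=-\partial_iF(x)/\sqrt2\ge0$. Then
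$$-\nabla\mathcal L(W)=q\,e_0v_0^T+\sum_{i=1}^dg_i(e_iv_0^T+e_0v_i^T).$$
By induction, every iterate satisfies $Av_i=a_iu$ and $B^Te_i=b_iu$ for scalars $a_i,b_i$, $0\le i\le d$. Here subscripts denote coordinates and the time index is suppressed. Initially $a_0=\alpha$ and all the other scalars vanish. One step with learning rate $\eta$ gives
$$a_0^+=a_0+\eta\Big(qb_0+\sum_{i=1}^dg_ib_i\Big),\qquad b_0^+=b_0+\eta\Big(qa_0+\sum_{i=1}^dg_ia_i\Big),$$
$$a_i^+=a_i+\eta g_ib_0,\qquad b_i^+=b_i+\eta g_ia_0\qquad(1\le i\le d).$$
All the scalars are therefore nonnegative and nondecreasing in time. In particular, $a_0\ge\alpha$, $s=a_0b_0\ge0$ and $x_i=(b_ia_0+b_0a_i)/\sqrt2\ge0$.

The coefficients of $\eta$ above are coordinates of $-\nabla\mathcal J$ in an orthonormal system. Dropping nonnegative terms from them, we obtain
$$\|\nabla\mathcal J(V)\|^2\ge(a_0^2+b_0^2)(q^2+\|g\|^2)\ge\max\{\alpha^2,2s\}\Big(q(s)^2+\tfrac12\|\nabla F(x)\|^2\Big).\tag{16}$$

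By property 2 of Lemma A.2 and induction, at time $t$ we have $a_i=b_i=x_i=0$ for all $i>t$. So for $t<d$ we have $x_d=0$, and (15) applies. There are two cases.

- If $\max\{\alpha^2,2s\}\ge R^2$, then (15) and (16) give $\|\nabla\mathcal J(V_t)\|>\epsilon$.
- Otherwise $R>\alpha$ and $0\le s<R^2/2$, so $\max\{\alpha^2,2s\}\,q(s)^2\ge\epsilon^2$. Since $\nabla F(x)\neq0$, (16) again gives $\|\nabla\mathcal J(V_t)\|>\epsilon$.

Hence $N(\epsilon)\ge d$. ∎

### A.7 Proof of Lemma 3.10

**The loss.** Write the symmetric part of the leading $(d+1)\times(d+1)$ block of $W$ as
$$S=\begin{bmatrix}s&x^T\\x&Z\end{bmatrix},\qquad s\in\mathbb R,\quad x\in\mathbb R^d,\quad Z\in\mathbb R^{d\times d}.$$
This defines the linear map $x(W)$, and $s^2+2\|x\|^2+\|Z\|^2\le\|W\|^2$. Set
$$\tau=4\sqrt{\Delta/L},\qquad R=\frac\Delta{8\epsilon},\qquad|X|_\tau=\sqrt{\tau^2+\|X\|^2},\qquad\theta(W)=s-2|x|_\tau-|Z|_\tau.$$
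The hypothesis on $\epsilon$ is equivalent to $\epsilon\tau^{-3/2}\le L/32$. Define $q=q_1+q_2$ on $\mathbb R$ by
$$q_1(z)=\frac L{16}\big(\tau-|z-2\tau|\big)_+,\qquad q_2(z)=\epsilon\Big(\frac2{\sqrt{\max\{z,\tau\}}}-\frac1R\Big)_+.$$
The function $q_1$ is supported on $[\tau,3\tau]$ and has integral $L\tau^2/16=\Delta$. The function $q_2$ satisfies $\int_0^\infty q_2\le4\epsilon R=\Delta/2$, and $q_2(z)\ge\epsilon/\sqrt z$ for $\tau\le z\le R^2$. Furthermore,
$$\operatorname{Lip}(q)\le\frac L{16}+\epsilon\tau^{-3/2}\le\frac{3L}{32},\qquad\frac{\sup q}\tau\le\frac L{16}+2\epsilon\tau^{-3/2}\le\frac L8.$$
Let $\phi(z)=\int_z^\infty q$ and $\mathcal L_0(W)=\phi(\theta(W))$. Let $B_0$ and $A_0$ have top left entry $\sqrt{6\tau}$ and all other entries zero. Then $\|V_0\|^2=12\tau=48\sqrt{\Delta/L}$, $x(B_0A_0)=0$ and $\theta(B_0A_0)=3\tau$.

**Membership in the class.** The gradient of $\theta$ vanishes outside the leading block, where it equals
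$$\begin{bmatrix}1&-x^T/|x|_\tau\\-x/|x|_\tau&-Z/|Z|_\tau\end{bmatrix}.$$
Thus $\|\nabla\theta\|\le2$. The map $X\mapsto X/|X|_\tau$ is $(1/\tau)$-Lipschitz, and hence so is $\nabla\theta$. It follows that $\nabla\mathcal L_0=-q(\theta)\nabla\theta$ has Lipschitz constant at most $4\operatorname{Lip}(q)+\sup q/\tau\le L/2$.

The map $x(\cdot)$ has operator norm at most $1/\sqrt2$, so $F(x(W))$ is $(L/2)$-smooth. Therefore $\mathcal L$ is $L$-smooth. Since $\phi\ge0$,
$$\mathcal J(V_0)-\inf\mathcal L\le\phi(3\tau)+F(0)-\inf F\le\Delta.$$

**A gradient bound for every factorization.** Fix any $V$, let $W=BA$, and abbreviate $\theta=\theta(W)$ and $q=q(\theta)$. The gradient $\nabla\mathcal L(W)$ vanishes outside the leading block, where it equals the symmetric matrix
$$G=\begin{bmatrix}-q&g^T\\g&qY\end{bmatrix},\qquad g=\frac{q\,x}{|x|_\tau}+\frac12\nabla F(x),\qquad Y=\frac Z{|Z|_\tau}.$$
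Write $g=\beta v$ with $\beta\ge0$ and $\|v\|=1$. The images under $G$ of the orthonormal vectors $(1,0)$ and $(0,v)$ are
$$w_1=(-q,\beta v),\qquad w_2=(\beta,qYv).$$
Let $\bar B$ consist of the first $d+1$ rows of $B$, and $\bar A$ of the first $d+1$ columns of $A$. Then $S$ is the symmetric part of $\bar B\bar A$. By (1),
$$\|\nabla\mathcal J(V)\|^2=\|\bar AG\|^2+\|\bar B^TG\|^2\ge\sum_{i=1}^2\big(\|\bar Aw_i\|^2+\|\bar B^Tw_i\|^2\big)\ge2\sum_{i=1}^2w_i^TSw_i.$$
Since $\|Yv\|\le1$,
$$w_1^TSw_1\ge q^2s-2q\beta\|x\|-\beta^2\|Z\|,\qquad w_2^TSw_2\ge\beta^2s-2q\beta\|x\|-q^2\|Z\|.$$
Adding these and using $2q\beta\le q^2+\beta^2$, we obtain
$$\|\nabla\mathcal J(V)\|^2\ge2(q^2+\beta^2)\big(s-2\|x\|-\|Z\|\big)\ge2(q^2+\beta^2)\,\theta.\tag{17}$$
The definition of $g$ also gives
$$\|\nabla F(x)\|^2\le4(q+\beta)^2\le8(q^2+\beta^2).\tag{18}$$

**Conclusion.** Suppose $V$ satisfies (11). If $\theta<\tau$, then $\phi(\theta)\ge\phi(3\tau)+\Delta$ and $F(x)\ge F(0)-\Delta/2$. This gives $\mathcal J(V)\ge\mathcal J(V_0)+\Delta/2$, contradicting (11). If $\tau\le\theta\le R^2$, then $q^2\theta\ge\epsilon^2$, and (17) gives $\|\nabla\mathcal J(V)\|^2\ge2\epsilon^2$, again contradicting (11).

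Hence $\theta>R^2$. By (17) and (18),
$$\|\nabla F(x)\|\le\frac{2\|\nabla\mathcal J(V)\|}{\sqrt\theta}\le\frac{2\epsilon}R=\frac{16\epsilon^2}\Delta.\qquad∎$$

### A.8 Proof of Theorem 3.11

Take $d$ from Lemma A.3 with $\Delta'=\Delta/2$ and $\delta=16\epsilon^2/\Delta$. For $m,n>d$, take $V_0$, $\mathcal L_0$ and $x(\cdot)$ from Lemma 3.10. Set $c=c_0/512$, so that $c_0L\Delta'\delta^{-2}=cL\Delta^3\epsilon^{-4}$.

Neither $\mathcal L_0$ nor $x(\cdot)$ depends on $F$. A query to $\mathcal L=\mathcal L_0+F\circ x$ at $W$ can therefore be answered with one query to $F$ at $x(W)$. A first-order method with at most $T$ queries and output $V$ thus defines an algorithm for $F$ with at most $T+1$ queries, the last of which is $x(BA)$.

If $T+1<cL\Delta^3\epsilon^{-4}$, Lemma A.3 supplies an $F$ for which $\|\nabla F(x(BA))\|>\delta$ with probability at least $1/2$. On that event, $V$ violates (11) by Lemma 3.10. This proves the first statement.

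For the second, the hypothesis on $\epsilon$ gives $\Delta^2/\epsilon^2\ge16\sqrt{\Delta/L}$, so $\|V_0\|\le2\Delta/\epsilon$. Then (10) gives $N(\epsilon)\le288L\Delta^3\epsilon^{-4}$. The loss is nonincreasing along the run, so $V_{N(\epsilon)}$ satisfies (11). ∎
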